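# Backlog Lower Bounds for Impartial and Memoryless Exchange in Cooperative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entities in a network of degree at most $d$ share a commodity, and each decides whom to serve from the pending requests of her neighbors. Iosifidis and Tassiulas bounded the backlog per entity of the rule "serve the neediest" by a quantity linear in $d$. How much of this dependence is unavoidable? Can a planner who knows the whole economy remove it, if she must be *impartial* and give equally needy neighbors equal chances? We study these questions for a fixed capacity slack, measuring backlog relative to the number of consumers plus the total production rate. For bounded but possibly bursty demands, the best worst-case long-run backlog of impartial policies is $\Theta(\log d/\log\log d)$. The same holds for memoryless rules that see backlogs but no identifiers. For bounded i.i.d. demands, both classes need $\Omega((\log d/\log\log d)^{2/3})$. For i.i.d. demands with only a bounded second moment, the dependence is polynomial. Impartial policies then need $\Omega(d^{1/4})$, and the optimum among those that always give a needier neighbor at least an equal chance is $\sqrt d$, up to a logarithmic factor. In all our hard economies, a fixed assignment has constant backlog.

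## I. Introduction

An economic entity that cannot cover her own needs may still be sustainable if her neighbors give her their surplus. Iosifidis and Tassiulas [1] showed that this requires very little information. When the economy has spare capacity, it suffices that each producer serves the neighbor with the most pending requests. Their backlog bound, however, grows linearly with the degrees of the exchange graph. Producers who share a neighbor may all serve her at once, and whatever she cannot use is lost.

Randomization is the natural remedy, and one might expect it to remove the degree from the bound. This leads to our question: *how small can the backlog be if resources are allocated according to declared need?* We give "according to need" two broad meanings. An *impartial* policy may be centralized and may use the entire history, but it gives two neighbors with equal backlogs the same chance of service. A *memoryless local* policy may discriminate arbitrarily, but each producer sees only the current list of her neighbors' backlogs. We assume no formula for the policy in either case. Throughout, the capacity slack is fixed and backlog is measured relative to the size of the economy, defined in Section II.

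In the first part of the paper, demands are bounded. We construct economies in which supply is three times the peak demand, yet every policy in either class has long-run backlog $\Omega(\log d/\log\log d)$. The demands there are independent on/off sources. With i.i.d. demands we obtain the $2/3$ power of this bound. An exponential-weights rule belongs to both classes and attains $O(\log d/\log\log d)$, so the first bound is tight. We also show that memory does not spare a local policy this backlog at start-up.

In the second part, demands are i.i.d. and only their second moments are bounded. Here no impartial policy achieves a logarithmic backlog: the lower bound is $\Omega(d^{1/4})$. Among impartial policies that never favor a less needy neighbor, the optimal order is $\sqrt d$, up to a logarithmic factor.

Section II gives the model and the upper bound. Sections III and IV present the lower bounds for the two kinds of demands. Section V discusses related work and what remains open. Proofs are in the Appendix.

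## II. Commodity Sharing

We use the single-commodity model of [1]. There are $N$ entities, and $\mathcal N_j$ is the set of entities that $j$ can serve, including herself. All in-degrees and out-degrees are at most $d\ge16$. We write
$$\lambda=\frac{\ln d}{\ln\ln d}.$$

In slot $t$, entity $j$ produces $B_j(t)\in[0,1]$ units. These amounts are independent across entities and slots, with means $b_j$. She gives all of them to one member of $\mathcal N_j$, or idles. If $i$ receives $M_i(t)$ units in total and generates $A_i(t)\ge0$ requests, her backlog evolves as
$$X_i(t+1)=[X_i(t)-M_i(t)]^++A_i(t),\qquad X_i(0)=0 .$$
We say that $i$ is *served* in slot $t$ if $M_i(t)>0$.

Let $\mathcal F_t$ be the history before slot $t$. Demands are exogenous and independent of production, and the choices in slot $t$ are made before $A(t)$ is revealed. We assume
$$E[A_i(t)\mid\mathcal F_t]\le a_i\le1,\qquad E[A_i(t)^2\mid\mathcal F_t]\le1 .$$
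This covers i.i.d. demands as well as bursty ones. Demands are *bounded* if $A_i(t)\le1$.

The *consumers* are the entities in $\mathcal C=\{i:a_i>0\}$. The economy has *slack* $\epsilon\in(0,1]$ if there are shares $\rho_{ji}\ge0$, $i\in\mathcal N_j$, with
$$\sum_i\rho_{ji}\le1\quad\text{for all } j,\qquad \sum_j\rho_{ji}b_j\ge a_i+\epsilon\quad\text{for all } i\in\mathcal C. \tag{1}$$
Its *size* is $S=|\mathcal C|+b$, where $b=\sum_jb_j$. Note that $S\le2N$. We write $\|X\|=\sum_iX_i$ and
$$\bar X(s)=\frac1s\sum_{t<s}E\|X(t)\|,\qquad \bar X=\liminf_{s\to\infty}\bar X(s).$$

We consider the following classes of policies. Probabilities are conditional on $\mathcal F_t$ and on the current production.

- **Impartial.** If $i,i'\in\mathcal N_j\setminus\{j\}$ and $X_i(t)=X_{i'}(t)$, then $j$ chooses $i$ and $i'$ with equal probability. The policy may know the economy and may correlate the choices of different producers.
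- **Monotone.** If $i,i'\in\mathcal N_j\setminus\{j\}$ and $X_i(t)\ge X_{i'}(t)$, then $j$ is at least as likely to choose $i$ as $i'$. Monotone policies are impartial.
- **Local.** Each entity addresses her neighbors through numbered ports. She observes her own backlog and production, and her neighbors' backlogs in port order, and she picks a port, herself, or idling, using private randomness. She may know everything about the economy except the port numberings, which are chosen after the policy.
- **Memoryless local.** The policy is local, and each entity's choice has a distribution that is a fixed function of her current observation.

The max-weight rule of [1] is memoryless local when ties are broken by port order or uniformly at random. In the latter case it is also monotone. Theorem 1 of [1] bounds its backlog by $O(Nd/\epsilon)$ for bounded i.i.d. demands.

The factor $d$ is real for that rule. Take the complete graph on $d$ entities, with $B_j\equiv1$ and demands uniform on $[0,1]$. After slot $0$ there are almost surely no ties, so all producers serve the same entity. In $k=\lfloor d/4\rfloor$ slots, an expected $dk/2$ requests arrive. The entities served in these slots account for at most $k^2$ of them, so the backlog is $\Omega(Nd)$.

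The benchmark for our lower bounds is the following rule, which is monotone and memoryless local.

> **Algorithm 1: Exponential-weights servicing policy** (parameter $\theta>0$)
>
> In each slot $t$:
> 1. Every entity announces her backlog to her neighbors.
> 2. Every producer $j$ independently chooses $i\in\mathcal N_j$ with probability $p_{ji}(t)$ proportional to $e^{\theta X_i(t)}$.

**Theorem 1.** *Suppose the economy has slack $\epsilon$. Let $H=1$ if demands are bounded, and $H=4\sqrt{d/\epsilon}$ otherwise. Algorithm 1 with $\theta=\epsilon\ln\ln d/(32H)$ satisfies, for every horizon $s$,*
$$\bar X(s)\le\frac{101\,S\,H\,\lambda}{\epsilon^2}.$$

The rule needs $d$ and $\epsilon$, but neither the rates nor the graph. For fixed $\epsilon$, the factor $d$ of [1] becomes $\lambda$ for bounded demands and $\lambda\sqrt d$ in general. The dependence on $\epsilon$ is worse than in [1].

## III. Bounded Demands

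Fix integers $L\ge100$ and $m\in\{1,L^2\}$, and put $D=L^4$ and $n=D^L$. The economy $\mathcal T(L,m)$ is built on the complete $D$-ary tree of depth $L$, which has $n$ leaves.

- Each internal node $z$ hosts $n_z$ consumers, where $n_z\ge D$ is the number of leaves below $z$. Consumers produce nothing, and their demands take values in $\{0,1\}$.
- Each leaf hosts $3Lm$ producers. They have no demands, and in each slot each yields one unit with probability $1/m$, and nothing otherwise.
- A producer is joined, in both directions, to all consumers at the $L$ ancestors of her leaf.

Thus $|\mathcal C|=Ln$, $b=3Ln$ and $S=4Ln$. All degrees are at most $N\le4L^{4L+3}$. For large $d$ we take the largest $L$ with $4L^{4L+3}\le d$, so that $L=\Theta(\lambda)$.

This economy is easy to run if one may discriminate. Match the consumers at each node with the leaves below it, and give each consumer $3m$ producers of her own at her leaf. She then receives three units per slot on average, against a demand of at most one. Hence (1) holds with $\epsilon=1/2$, and the quadratic drift bound [2] gives an average backlog below $4$ per consumer.

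The difficulty is that a producer sees far more consumers at high nodes than at low ones. For a set $V$ of consumers, let $V_z$ be its part at node $z$. Call $z$ *heavy* for $V$ if $|V_z|>n_z/L^2$. A member of $V$ is *hidden* in $V$ if a proper ancestor of her node is heavy for $V$, and *exposed* otherwise.

**Lemma 1.** *Let $V$ be any set of consumers.*

*(i) Among the members of $V$ adjacent to a given producer, at most a fraction $2/L^2$ are hidden.*

*(ii) For $U\subseteq V$ and $\rho\ge0$, the number of members of $U$ that are exposed in $V$ is at most $(\rho+1/L)n+\sum_z(|U_z|-\rho n_z)^+$.*

Unless stated otherwise, we call a consumer hidden or exposed in slot $t$ with respect to the set of all consumers who have her backlog. An impartial policy rarely serves hidden consumers. A memoryless policy could try to find them by encoding directions in the backlogs. The next lemma shows that the backlogs cannot carry enough information for this.

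**Lemma 2.** *Consider any impartial policy in $\mathcal T(L,1)$, or any memoryless local policy in $\mathcal T(L,L^2)$ with a suitable port numbering. In every slot $t$, the expected number of hidden consumers who are served is at most $n+E\|X(t)\|/L^2$.*

Roughly speaking, each backlog value therefore gives access to only one of the $L$ levels. A policy can still economize by gathering many consumers at one value and serving them in a large batch. Randomness in the demands limits such gathering.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $d$, the following holds in both settings of Lemma 2.*

*(a) If the consumers' demands are independent stationary Markov chains on $\{0,1\}$ that change state with probability $1/(2\lfloor L/48\rfloor)$, then $\bar X\ge cS\lambda$.*

*(b) If the consumers' demands are i.i.d. Bernoulli$(1/2)$, then $\bar X\ge cS\lambda^{2/3}$.*

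Theorems 1 and 2(a) together determine the optimal worst-case backlog for bounded demands and fixed slack $\epsilon\le1/2$. It is $\Theta(S\log d/\log\log d)$, both for impartial policies and for memoryless local ones.

In $\mathcal T(L,1)$ we have $N=S$, and slack $1/2$ is available at every entity, since each producer can keep half of her output. The impartial bounds therefore hold in the normalization of [1]. In $\mathcal T(L,L^2)$ there are many small producers, so the memoryless bounds are relative to $S$ and not to $N$.

A local policy with memory may eventually learn a good assignment, but it cannot do so quickly.

**Theorem 3.** *In $\mathcal T(L,1)$, let every consumer generate one request per slot. For every local policy, with unlimited memory, there is a port numbering under which $\bar X(\lfloor L/4\rfloor)=\Omega(S\lambda)$.*

Thus, for bounded demands and fixed slack, Theorem 1 has the optimal order among all local policies, as a guarantee for every horizon.

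## IV. Demands with Bounded Variance

With bounded demands, a large group of consumers can be kept within a narrow range of backlogs, which leaves other values free for other groups. Rare large requests take this possibility away, and two levels then suffice for a lower bound.

The economy $\mathcal P(D)$ has $D$ producers with $B_j\equiv1$ and no demands. It also has $D$ *shared* and $D$ *private* consumers, who produce nothing. Each producer is joined, in both directions, to her own private consumer and to all shared consumers. Hence $N=S=3D$, and the degrees are at most $D+2$.

We will use demand rates of at most $1/4$ for private consumers and at most $1/8$ for shared ones. Let each producer serve her private consumer with probability $1/2$, a designated shared consumer with probability $1/4$, and herself otherwise. This gives slack $1/8$ at every entity, and an average backlog of at most $8$ per consumer.

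**Theorem 4.** *There is an absolute constant $c>0$ such that, for all large $d$, each of the following holds in some economy $\mathcal P(D)$ of degree at most $d$. In both economies the slack is $1/8$, and the demands are independent across entities, i.i.d. over time, and have second moments at most $1$.*

*(a) Every monotone policy has $\bar X\ge cN\sqrt d$.*

*(b) Every impartial policy has $\bar X\ge cNd^{1/4}$.*

By Theorem 1, part (a) is tight up to the factor $\lambda$. Part (b) shows that a planner cannot escape polynomial backlog by giving priority to cleverly chosen backlog values.

## V. Discussion and Conclusions

Our starting point is Theorem 1 of [1], whose proof notes that several producers may serve the same consumer. The production scheduling model of [1] contains the case of one commodity and one plan, so our lower bounds with deterministic production apply to it as well. We do not address its dependence on the planning period, or the bargaining part of that work. The quadratic drift method that we use is standard [2].

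Herding on a common queue is well known in load balancing [3]. Goren, Vargaftik and Moses [4] design randomized rules against it for dispatchers that see all servers. Mohanty et al. [5] reduce collisions in one-round matching by thinning the graph and using degrees. Okechukwu [6] proves lower bounds for endpoint-local rules in graphical balanced allocation, where the obstacle is slow diffusion along a cycle. Lower bounds for all scheduling policies, such as those of Liang, Tang and Xu [7], cannot capture our effect, because our economies admit constant backlog.

The closest earlier results concern static distributed matching. Algorithm 1 is a queueing version of the proportional allocation rule of Agrawal, Zadimoghaddam and Mirrokni [8], analyzed further in [9]. In those works, weights move in small controlled steps. Here they are tied to actual backlogs, which may collapse or jump in a single slot, and the proof of Theorem 1 is mainly about such slots.

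The order $\log d/\log\log d$ is that of the round lower bound of Kuhn, Moscibroda and Wattenhofer for approximate matching [10]; see [11] for matching algorithms. The idea of hiding the useful neighbors among geometrically larger groups comes from [10], and Theorem 3 should be read as a queueing counterpart of that result. Round lower bounds, however, concern only the start-up of a system. Theorems 2 and 4 hold in the long run, and for impartial policies they hold even when the graph and the rates are known from the outset. To our knowledge, these long-run bounds are new.

Several gaps remain. For bounded i.i.d. demands, the optimal long-run backlog lies between $\lambda^{2/3}$ and $\lambda$. For bounded second moments, the optimal exponent of $d$ for impartial policies lies between $1/4$ and $1/2$. We have not determined the dependence on $\epsilon$, and our local lower bounds do not cover rules that use global identifiers.

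## Appendix

**Proof of Theorem 1.** Define
$$Y_j(t)=\frac1\theta\ln\sum_{i\in\mathcal N_j}e^{\theta X_i(t)},$$
so that $p_{ji}(t)=e^{\theta(X_i(t)-Y_j(t))}$. We have $Y_j(t)\ge Y_j(0)\ge0$ and $Y_j(t)\ge X_i(t)$ for $i\in\mathcal N_j$. The latter inequality and (1) give the first bound below. The second holds because the entropy of $j$'s choice is at most $\ln d$:
$$\sum_jb_jY_j\ge\sum_i(a_i+\epsilon)X_i,\qquad \sum_ip_{ji}X_i\ge Y_j-\frac{\ln d}\theta. \tag{2}$$

For $t\ge1$, let $J_j(t)$ equal $\max_{i\in\mathcal N_j}A_i(t-1)$ if this maximum exceeds $H$, and $0$ otherwise. Put $\Delta_j(t)=Y_j(t)-Y_j(t-1)$, and note that $\Delta_j(t)\le\max\{H,J_j(t)\}$. Say that $j$ has a *drop* at $t$ if $\Delta_j(t)<H-8H/\epsilon$. Call $j$ *calm* at $t$ if she has no drop and $J_j(t)=0$. Let $\chi_j(t)$ be the indicator of being calm, which is $\mathcal F_t$-measurable.

*Step 1: calm slots carry most of the weight.* Fix $j$ and omit it from the notation. Put $\psi=\epsilon/16$ and $Z=\sum_{t=1}^sEY(t)$. Since $Y(0)\le Y(s)$, we also have $\sum_{t=1}^sEY(t-1)\le Z$.

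We have $E[J(t)^2\mid\mathcal F_{t-1}]\le\psi H^2$. Indeed, $J=0$ for bounded demands, and in general the left side is at most $d=\psi H^2$. As $J>0$ implies $J>H$, it follows that $P(J(t)>0\mid\mathcal F_{t-1})\le\psi$ and $E[J(t)\mid\mathcal F_{t-1}]\le\psi H$. On the event $J(t)>0$ we have $Y(t)\le Y(t-1)+J(t)$. Therefore
$$\sum_{t=1}^sE[Y(t)1_{J(t)>0}]\le\psi(Z+sH),\qquad \sum_{t=1}^sE[Y(t)J(t)]\le\psi H(Z+sH).$$

Next,
$$0\le Y(s)^2-Y(0)^2\le2\sum_{t=1}^sY(t)\Delta(t),\qquad \Delta(t)\le H+J(t)-\frac{8H}{\epsilon}1_{\rm drop}.$$
Taking expectations gives $\sum_tE[Y(t)1_{\rm drop}]\le\frac\epsilon8\big(Z+\psi(Z+sH)\big)$. Subtracting the two kinds of non-calm slots from $Z$, we obtain
$$\sum_{t=1}^sE[\chi(t)Y(t)]\ge\Big(1-\frac\epsilon4\Big)Z-\frac{sH}2. \tag{3}$$

*Step 2: calm producers do not herd.* Let $m_i(t)=\sum_jb_jp_{ji}(t)$, so that $\sum_im_i(t)=b$. If $X_i(t)>H$, let $\hat M_i(t)$ be the amount that $i$ receives from calm producers. Otherwise let $\hat M_i(t)=0$. Put $\hat m_i(t)=E[\hat M_i(t)\mid\mathcal F_t]$.

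Suppose that $j$ is calm, $i\in\mathcal N_j$ and $X_i(t)>H$. Since $A_i(t-1)\le H$, the queue of $i$ was not emptied in slot $t-1$. Hence $X_i(t)\le X_i(t-1)-M_i(t-1)+H$. Since $j$ has no drop,
$$p_{ji}(t)\le e^{8\theta H/\epsilon}\,e^{-\theta M_i(t-1)}\,p_{ji}(t-1).$$
Summing over $j$ with weights $b_j$, and using $e^{16\theta H/\epsilon}=\sqrt{\ln d}$, we get
$$\hat m_i(t)^2\le\sqrt{\ln d}\;m_i(t-1)^2\,e^{-2\theta M_i(t-1)}.$$

Given $\mathcal F_{t-1}$, the amount $M_i(t-1)$ is a sum of independent $[0,1]$ variables with total mean $m=m_i(t-1)$. By convexity,
$$E[e^{-2\theta M_i(t-1)}\mid\mathcal F_{t-1}]\le e^{-\kappa m},\qquad \kappa=1-e^{-2\theta}.$$
Moreover, $m^2e^{-\kappa m}\le m/\kappa\le m(1+1/\theta)$. Finally, $E[\hat M_i(t)^2\mid\mathcal F_t]\le\hat m_i(t)^2+\hat m_i(t)$. Together these give
$$\sum_iE\hat M_i(t)^2\le b\Big(1+(1+1/\theta)\sqrt{\ln d}\Big). \tag{4}$$

*Step 3: drift.* Since $X_i(t+1)\le[X_i(t)-\hat M_i(t)]^++A_i(t)$, we have
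$$X_i(t+1)^2-X_i(t)^2\le\hat M_i(t)^2+A_i(t)^2+2X_i(t)\big(A_i(t)-\hat M_i(t)\big).$$
By the second bound in (2),
$$\sum_iX_i\hat m_i\ge\sum_jb_j\Big(\chi_jY_j-\frac{\ln d}\theta-H\Big).$$
Sum the drift inequality over $i\in\mathcal C$ and $t=0,\dots,s$, and apply (3), (4) and the first bound in (2). Because $(1-\epsilon/4)(a_i+\epsilon)-a_i\ge\epsilon/2$, we obtain
$$\epsilon\,\bar X(s+1)\le|\mathcal C|+b\Big(1+(1+1/\theta)\sqrt{\ln d}+\frac{2\ln d}\theta+3H\Big).$$
As $1\le\sqrt{\ln d}\le\lambda$, the factor multiplying $b$ is at most $101H\lambda/\epsilon$. Q.E.D.

**Proof of Lemma 1.** (i) The consumers adjacent to a producer lie on one root-to-leaf path. If no node of that path is heavy, none of them is hidden. Otherwise let $z$ be its highest heavy node. More than $n_z/L^2$ members of $V$ are at $z$. The hidden members on the path lie strictly below $z$, so they number at most $n_z/(D-1)$. The ratio is at most $L^2/(D-1)\le2/L^2$.

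(ii) Since $\sum_zn_z=Ln$, the nodes that are not heavy hold at most $n/L$ members of $V$. Every other exposed member is at a heavy node with no heavy proper ancestor. Such nodes have disjoint sets of leaves, so their values $n_z$ sum to at most $n$. At each of them, use $|U_z|\le\rho n_z+(|U_z|-\rho n_z)^+$. Q.E.D.

**Proof of Lemma 2.** Under an impartial policy, Lemma 1(i) shows that each producer chooses a hidden consumer with probability at most $2/L^2$. There are $3Ln$ producers, so the expected number of hidden consumers served is at most $6n/L\le n$.

Now take a memoryless local policy and $m=L^2$. Draw the port numberings of the producers independently and uniformly. Fix an integer backlog vector $X$ for the consumers. Let $\xi_j$ be the probability, over her private randomness, that producer $j$ chooses a hidden consumer when she has a unit and the backlogs are $X$. The $\xi_j$ are independent $[0,1]$-valued functions of the numberings.

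Given the list that $j$ sees, her neighbors with backlog $x$ are arranged uniformly over the ports that show $x$. By Lemma 1(i), $E\xi_j\le2/L^2$, and so $E\sum_j\xi_j\le6mn/L$. The Chernoff bound gives
$$P\Big(\sum_j\xi_j\ge mn\Big)\le(6e/L)^{mn}\le e^{-L^2n}.$$
The number of vectors with $\|X\|\le L^3n$ is
$$\binom{L^3n+Ln}{Ln}\le\big(e(L^2+1)\big)^{Ln}<e^{L^2n}.$$
Hence some numbering satisfies $\sum_j\xi_j<mn$ for all these vectors simultaneously. Fix such a numbering.

Each producer has a unit with probability $1/m$. So if $\|X(t)\|\le L^3n$, the conditional expected number of hidden consumers served is at most $n$. If $\|X(t)\|>L^3n$, that number is at most $Ln\le\|X(t)\|/L^2$. Q.E.D.

**Proof of Theorem 2.** We first record a consequence of Lemma 1(ii). Let $U$ be a random set of consumers who all have backlog $x$ in slot $t$. Since $\sum_z\sqrt{n_z}\le Ln/\sqrt D=n/L$,
$$E(|U_z|-\rho n_z)^+\le\sqrt{n_z}\ \text{ for all } z\quad\Longrightarrow\quad E\,\#\{\text{exposed members of } U\}\le(\rho+2/L)n. \tag{5}$$

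*Part (a).* Let $h=\lfloor L/48\rfloor$, $p=1/(2h)$ and $R_i(\tau)=[X_i(\tau)-M_i(\tau)]^+$. A *burst* of $i$ starts at $\tau\ge1$ if $A_i(\tau-1)=0$ and $A_i(\tau)=1$. Let $U(t,x)$ consist of the consumers with $X_i(t)=x$ who started a burst at some $\tau<t$ with $R_i(\tau)-\tau=x-t$.

We claim that (5) applies to $U(t,x)$ with $\rho=p$. Call $(i,\tau)$ a *trial* if $1\le\tau<t$, $A_i(\tau-1)=0$ and $R_i(\tau)-\tau=x-t$. We have $R_i(\tau)\le R_i(\tau-1)+A_i(\tau-1)$. So $R_i(\tau)-\tau$ never increases, and it strictly decreases when $A_i(\tau-1)=0$. Each consumer therefore has at most one trial.

The trials at $\tau$ are determined before $A(\tau)$ is revealed, and each starts a burst independently with probability $p$. Consider the number of successful trials at node $z$, minus $p$ times the number of trials there. This is a sum of martingale differences with total variance at most $pn_z$. There are at most $n_z$ trials at $z$, and every member of $U(t,x)$ has a successful one. The claim follows.

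By (5) and Lemma 2, the expected number of consumers in $\bigcup_{x=1}^{2h}U(t,x)$ who are served in slot $t$ is at most
$$2h\Big(p+\frac2L\Big)n+n+\frac{E\|X(t)\|}{L^2}\le3n+\frac{E\|X(t)\|}{L^2}. \tag{6}$$

Call a burst that starts at $\tau$ *good* if $R_i(\tau)\le h$ and $A_i(\tau)=\dots=A_i(\tau+h-1)=1$. Since $(1-p)^{h-1}\ge1/2$, consumer $i$ starts a good burst at $\tau$ with probability at least
$$\frac1{4h}\Big(\frac12-\frac{EX_i(\tau)}h\Big).$$
Put $W=\sum_{t\le s+h}E\|X(t)\|$. The expected number of good bursts starting in slots $1,\dots,s$ is then at least $sLn/(8h)-W/(4h^2)$.

Each good burst is of one of two kinds.

- The consumer is served in one of the slots $\tau+1,\dots,\tau+h-1$. At the first such slot $t$ we have $X_i(t)=R_i(\tau)+t-\tau\in[1,2h]$, so this service is counted in (6).
- She is not served in these slots. Then $X_i(\tau+u)\ge u$ for $u=1,\dots,h$, which contributes at least $h^2/2$ to the cumulative backlog.

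Different good bursts of one consumer occupy disjoint ranges of slots. Therefore
$$W\ge\frac{h^2}2\Big(\frac{sLn}{8h}-\frac W{4h^2}-3n(s+h)-\frac W{L^2}\Big).$$
Using $h\le L/48$, this gives $\frac54W\ge Lnh(s-h)/32$. Hence $\bar X\ge Lnh/40=\Omega(S\lambda)$.

*Part (b).* Let $h=\lfloor(L/100)^{2/3}\rfloor$, and consider the window of slots $t,\dots,t+h-1$. For $0\le u<h$ and $0\le x<2h$, let $U(u,x)$ consist of the consumers with
$$X_i(t+u)=x\quad\text{and}\quad X_i(t)+\sum_{\tau=t}^{t+u-1}A_i(\tau)=x .$$
Given $\mathcal F_t$, the second equality holds independently across consumers, each with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le(u+1)^{-1/2}$. So (5) applies with $\rho=(u+1)^{-1/2}$.

A consumer with $X_i(t)\le h$ who is served in the window belongs to one of these sets at her first service. Put $w_t=L^{-2}\sum_{u<h}E\|X(t+u)\|$. By (5) and Lemma 2, the expected number of such consumers is at most
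$$2hn\sum_{u<h}\Big(\frac1{\sqrt{u+1}}+\frac2L\Big)+hn+w_t\le9h^{3/2}n+w_t\le\frac{Ln}4+w_t .$$

In expectation, at least $Ln/2$ consumers generate $h/2$ or more requests in the window, and at most $E\|X(t)\|/h$ consumers have $X_i(t)>h$. It follows that
$$E\|X(t+h)\|\ge\frac h2\Big(\frac{Ln}4-\frac{E\|X(t)\|}h-w_t\Big).$$
Sum over $t<s$, and let $W=\sum_{t<s+h}E\|X(t)\|$. We get $\big(\frac32+\frac{h^2}{2L^2}\big)W\ge shLn/8$. Hence $\bar X\ge Lnh/16=\Omega(S\lambda^{2/3})$. Q.E.D.

**Proof of Theorem 3.** Draw the port numberings independently and uniformly. Let $V(t)$ be the set of consumers who have not been served before slot $t$. Each of them had backlog $\tau$ in every slot $\tau\le t$.

Fix a producer $j$, all private randomness, and the numberings of all other entities. Permute the ports of $j$ that lead to $V(t)$. By induction on the slot, this changes neither the execution before slot $t$ nor the port that $j$ picks in slot $t$. The reason is that these ports have always shown equal backlogs, and $j$ has never used them.

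The numberings of $j$ therefore split into classes under these permutations, and within each class $V(t)$ and the chosen port are constant. If that port leads to $V(t)$, the consumer behind it is uniform over the neighbors of $j$ in $V(t)$.

By Lemma 1(i), the expected number of consumers who are hidden in $V(t)$ and served in slot $t$ is at most $3Ln\cdot2/L^2$. By Lemma 1(ii) with $\rho=1$, at most $(1+1/L)n$ members of $V(t)$ are exposed. Thus $E|V(t+1)|\ge E|V(t)|-2n$.

For $t\le L/4$ this gives $E|V(t)|\ge Ln/2$, and so $E\|X(t)\|\ge tLn/2$. The average of $\bar X(\lfloor L/4\rfloor)$ over the numberings is therefore $\Omega(L^2n)=\Omega(S\lambda)$, and some numbering attains at least this average. Q.E.D.

**Proof of Theorem 4.** We use the fact that a binomial variable $G$ with parameters $k,q$ satisfies
$$E\frac1{1+G}=\frac{1-(1-q)^{k+1}}{(k+1)q}\le\frac1{kq}. \tag{7}$$
In each part, $H$ denotes the largest multiple of $8$ for which $D+2\le d$. A private consumer receives at most one unit per slot.

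*Part (a).* Let $D=16H^2$. A private consumer has demand $1/4$ in every slot. A shared consumer has demand $H$ with probability $H^{-2}$, and $0$ otherwise.

Fix a private consumer $i$ and a slot $t\ge1$. Let $G$ be the number of shared consumers with demand $H$ in slot $t-1$. All of them have backlog at least $H$ in slot $t$. If $X_i(t)\le H$, monotonicity allows $i$ to be chosen with probability at most $1/(1+G)$. By (7),
$$P\big(X_i(t)\le H\text{ and } i \text{ is served}\big)\le1/16.$$

Consider $\min\{X_i(t),H+1\}$. Its increment is at least $1/4-M_i(t)$ when $X_i(t)\le H$, and at least $-1$ otherwise. Its expected increment is therefore at least
$$\frac3{16}-\frac54P(X_i(t)>H).$$
This quantity stays in $[0,H+1]$, so the time average of $P(X_i(t)>H)$ has lower limit at least $3/20$. Hence $\bar X\ge3DH/20=\Omega(N\sqrt d)$.

*Part (b).* Let $D=150H^4$. Every consumer has demand $k$ with probability $H^{-3}$ for each $k=1,\dots,H$, and $0$ otherwise. The mean is at most $1/H$, and the second moment is at most $1$. Put $y(t)=E\|X(t)\|/(DH)$ and $w=H^2/8$, and consider the window $t,\dots,t+w-1$.

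For a private consumer $i$, let $\mathcal E_i$ be the event that $X_i(t)\le H/4$ and that at least $D/2$ shared consumers have backlog at most $H/4$ in slot $t$. By Markov's inequality, the average of $P(\mathcal E_i)$ over $i$ is at least $1-12y(t)$.

Condition on a history $\mathcal F_t$ in $\mathcal E_i$, and select $D/2$ such shared consumers. Call a service of $i$ *critical* if it occurs while $H/4<X_i\le H$. There is no critical service in slot $t$, so fix a later slot $\tau$ of the window. Call a selected consumer *quiet* if she has no demand in slots $t,\dots,\tau-2$. The selected consumers are quiet independently, each with the same probability $\pi\ge1-w/H^2=7/8$.

Now condition also on everything up to and including the service in slot $\tau-1$, and on $A_i(\tau-1)$. This fixes $x=X_i(\tau)$. Each quiet consumer has an integer residual backlog of at most $H/4$. If $H/4<x\le H$, each of them therefore has backlog exactly $x$ in slot $\tau$ with probability $H^{-3}$, independently. If $G$ of them do, impartiality allows $i$ to be chosen with probability at most $1/(1+G)$.

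Averaging over the number of quiet consumers and applying (7) with $k=D/2$ and $q=\pi H^{-3}$, the probability of a critical service in slot $\tau$ is at most $3H^3/D$. The expected number of critical services in the window is thus at most $3wH^3/D=H/400$. So there are $H/4$ or more of them with probability at most $1/100$.

On the other hand, consider the event that $i$ has exactly one nonzero demand in the window and that its size lies in $(H/2,3H/4]$. Its probability is
$$w\cdot\frac H4\cdot H^{-3}\,(1-H^{-2})^{w-1}\ge\frac7{256}>\frac1{40}.$$
Such a demand puts her backlog in $(H/2,H]$. With fewer than $H/4$ critical services, it is still above $H/4$ in slot $t+w$. Therefore
$$P\big(X_i(t+w)>H/4\big)\ge\Big(\frac1{40}-\frac1{100}\Big)P(\mathcal E_i)=\frac3{200}P(\mathcal E_i).$$

Averaging over $i$ gives $4y(t+w)\ge\frac3{200}(1-12y(t))$. Averaging over $t$ then gives $\bar X\ge DH/300=\Omega(Nd^{1/4})$. Q.E.D.
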